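# Sharp Age of Information Limits for Version Prediction in a Constant-Latency Model of Hyperledger Fabric

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multi-version concurrency check (MVCC) of Hyperledger Fabric (HLF) rejects a status update unless it carries the current version number of its key. Existing analyses of the age of information (AoI) assume that each packet carries the last committed version. In this paper, we determine how much is gained if the source may predict the version instead. We use a slotted model with counter-valued versions, independent losses of probability $q$, and a constant latency of $N$ slots for commitment and feedback. For one key and a target AoI $N+a$, the conventional policy exactly minimizes the AoI violation probability over all randomized causal policies when $a\ge 2N-2$. No smaller threshold holds for all $q$. For fixed $q,\epsilon$ and $\log_{1/q}N\le a\le(2-\epsilon)N$, the minimum is $\Theta(\sqrt{Nq^a}/a)$. For fixed $q$, the average AoI falls from about $3N/2$ to the optimum $N+(1+o(1))\log_{1/q}N$, and a second key halves the logarithmic term. We also find the optimal violation exponent for every fixed number of keys, up to $O(\log N)$.

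## I. Introduction

A monitoring system that stores its measurements in a blockchain needs them to be both trustworthy and recent. Recency is commonly measured by the age of information (AoI) [1], the time since the newest available measurement was taken. In Hyperledger Fabric (HLF), the AoI has two causes besides packet loss. Consensus takes time, and the multi-version concurrency check (MVCC) discards updates sent while an earlier valid update is pending.

The AoI of HLF blockchain-enabled monitoring networks (HeMN) has been studied in [2]–[4]. In [2], the freshness of the ledger is examined from the AoI perspective. In [3], Kim, Lee, Park, and Lee derive the AoI violation probability for a lossy uplink and Gamma consensus latency. In [4], this analysis is extended to the average and peak AoI. The formulas in [3], [4], however, describe one policy, in which every packet carries the last committed version. They do not show how much staleness the check itself forces.

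MVCC conflicts have also been addressed by reordering [5], by merging conflicting writes [6], and by using a new key for every transaction [7]. Closer to our method is the literature on Go-Back-$N$ retransmission, whose receiver likewise accepts only the expected sequence number. In [8], [9], repeated copies are used to increase throughput under long feedback delay. In [10], a related delay–throughput trade-off is studied for streaming. Our repetition policy is adapted from [8], [9]. These works concern the delivery of every message and do not give AoI lower bounds.

In this paper, we keep the check and let the source choose the version numbers by any causal rule. For constant latency and independent losses, our contributions are as follows: 1) we prove that the conventional policy is exactly optimal for one key when the target AoI is at least three latencies, and that it is exponentially suboptimal over a wide range of smaller targets, 2) we obtain the minimum average AoI up to an additive constant for one key, and its leading correction for any fixed number of keys, and 3) we obtain the optimal violation exponent for any fixed number of keys, up to a logarithmic term. We also find the optimum for a Gamma latency model in the limit of high packet rate.

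## II. HLF Transaction Flow with Version Prediction

In this section, we state what we assume of each phase of the consensus process.

*1) Endorsing Phase:* The source attaches a key and an expected version to its sample before sending it over the uplink. The peers endorse this pair as supplied.

*2) Ordering Phase:* Received transactions keep the order in which they were generated.

*3) Validation Phase:* A transaction is valid if its expected version equals the stored version, which then increases by one. Invalid transactions are not kept for a later attempt.

Note that prediction is an extension of deployed HLF, where peers read committed versions and a version records a position in the chain. Our lower bounds include the policies that make no predictions. They assume that the source receives no acknowledgment earlier than the ledger's.

## III. HLF Blockchain-Enabled Monitoring Network

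### A. System Model

In each slot $t=1,2,\dots$, the source sends packet $t$ with a fresh sample. Packets are received independently with successful transmission probability $\zeta\in(0,1)$, and $q=1-\zeta$. The total latency is $N\ge2$ slots. **The symbol $\log$ denotes the logarithm to base $1/q$**, and $L=\log N$.

The source owns $K$ keys, whose versions start at zero. Each packet has a *label* $(i,\ell)$. Packet $t$ is *matching* if key $i$ has version $\ell$ after packets $1,\dots,t-1$ are processed. It is *effective* if it is matching and received. Silence is represented by a label that never matches.

The outcome of packet $t$ (lost, invalid, or effective) takes effect in the ledger and becomes known to the source at time $t+N$. Hence, a *policy* chooses the label of packet $t$ from private randomness and the outcomes of packets $1,\dots,t-N$.

Let $A_t$ be $t$ minus the last effective slot up to $t$, where slot $0$ counts as effective. A reader uses the freshest key, so the AoI at time $t+N$ is $N+A_t$. For a target AoI $v=N+a$ with integer $a\ge1$, the AoI violation probability and the average excess AoI are

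$$
P(a)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P[A_t\ge a],\qquad
\bar A=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A_t].
$$

We denote their infima over all policies by $P_K^*(a)$ and $\bar A_K^*$. Without the check, these quantities would be $q^a$ and $q/\zeta$.

### B. Analysis of Inter-Update Time

In this subsection, we analyze two policies for one key. Both are regenerative, with exponentially decaying tails for the cycle length. If $G$ is the stationary gap between effective slots, the renewal reward theorem gives

$$
P(a)=\frac{\mathbb E[(G-a)^+]}{\mathbb E[G]},\qquad
\bar A=\frac{\mathbb E[G(G-1)]}{2\mathbb E[G]}. \tag{1}
$$

The first identity is the slotted form of the sample path formula of [11] used in [3].

The *conventional policy* sends the last committed version. Its gap is $N-1$ plus a geometric random variable of mean $1/\zeta$. Thus $\bar A=N/2+O(1)$ and

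$$
P_{\rm conv}(a)=
\begin{cases}
1-\dfrac{a}{N-1+1/\zeta},& a\le N-1,\\[2mm]
\dfrac{q^{a-N+1}}{1+\zeta(N-1)},& a\ge N-1.
\end{cases} \tag{2}
$$

This is the slotted, constant-latency counterpart of [3, Theorem 1].

The *repetition policy* groups slots into frames of $m$ packets with a common label. A frame is *live* if its first packet is matching, and *erased* if all its packets are lost. The version starts at zero and increases by one per frame. When the source learns that a live frame was erased, the next frame to start returns to that frame's version.

An erased live frame is followed by $d=\lceil(N-1)/m\rceil$ frames whose versions are too high. Therefore,

$$
G=m+(d+1)mF+J'-J,\qquad (d+1)m\le N+2m. \tag{3}
$$

Here $F$ counts the erased live frames in the gap, and $\mathbb P[F\ge j]=q^{mj}$. The positions $J,J'$ of the two effective packets are geometric variables conditioned to be at most $m$. These three variables are independent. The process regenerates whenever the first packet of a frame is effective.

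## IV. AoI Analysis of HeMN

In this section, we derive lower bounds for all policies and compare them with explicit policies. The bounds rest on one conflict. Copies sent to protect a version against loss still occupy slots when that version has already been accepted.

We generate the channel from two independent loss sequences. The variable $Z_t$ is used if packet $t$ is matching, and $Z'_t$ is used otherwise. Let $\mathcal F_t$ be generated by the private randomness, the whole sequence $Z'$, and $Z_1,\dots,Z_t$. The *continuation from $t$* is the run obtained by making every matching packet after $t$ lost. It is $\mathcal F_t$-measurable.

**Lemma 1.** *If $t'$ is the first effective slot after $t$, the actual labels agree with those of the continuation from $t$ through slot $t'+N-1$.*

*Proof.* By induction, the two runs have the same labels and outcomes through slot $t'-1$. Labels through slot $t'+N-1$ depend on no later outcome. ∎

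### A. AoI Violation Probability with One Key

A *schedule* is a binary sequence $x_1,x_2,\dots$ with finitely many zeros. It will mark the matching packets of a continuation. Set $u(j)=x_1+\dots+x_j$ and $S_j=q^{u(j)}$, with $S_j=1$ for $j\le0$. Define random variables $G$ and $C$ by

$$
\mathbb P[G>j]=S_j,\qquad C=u(G+N-1).
$$

**Lemma 2.** *Let $\theta,\lambda\ge0$, and suppose that every schedule satisfies*

$$
\mathbb E[\Phi(G)]\ge\theta\,\mathbb E[G]+\lambda\,\mathbb E[G-C]. \tag{4}
$$

*If $\Phi(g)=(g-a)^+$, then $P_1^*(a)\ge\theta$. If $\Phi(g)=g(g-1)/2$, then $\bar A_1^*\ge\theta$.*

*Proof.* Fix a policy and a horizon $T$, and switch to the conventional policy after slot $T$. Let $0=e_0<e_1<\cdots$ be the effective slots, and let $n\le T+1$ be the first index with $e_n>T$. Given $\mathcal F_T$, the overshoot $R=e_n-T$ is dominated by $N-1$ plus a geometric variable.

On the event $\{k\le n\}=\{e_{k-1}\le T\}$, the continuation from $e_{k-1}$ defines a schedule, because all its packets match from slot $T+N$ on. Given $\mathcal F_{e_{k-1}}$, the gap $G_k=e_k-e_{k-1}$ has the law of $G$ for this schedule.

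By Lemma 1, the corresponding $C_k$ counts actual packets that carry version $k-1$ and are sent by slot $e_k+N-1$. Different values of $k$ count different packets, so

$$
\sum_{k\le n}C_k\le e_n+N-1=\sum_{k\le n}G_k+N-1 .
$$

Applying (4) conditionally and summing gives

$$
\mathbb E\Big[\sum_{k\le n}\Phi(G_k)\Big]\ge\theta T-\lambda(N-1).
$$

The sum on the left equals $\sum_{t<e_n}\mathbf 1\{A_t\ge a\}$ in the first case and $\sum_{t<e_n}A_t$ in the second. The slots after $T$ contribute at most $\mathbb E[R]=O(1)$ and $\mathbb E[R(A_T+R)]=O(1+\mathbb E[A_T])$, respectively. In the second case, we may assume $\bar A<\infty$. Then $A_T^2/2\le\sum_{t\le T}A_t$ gives $\mathbb E[A_T]=O(\sqrt T)$. Dividing by $T$ completes the proof. ∎

We now bound the minimum AoI violation probability in the following theorem.

**Theorem 1.** *Let $K=1$, $N\ge2$, and $0<\zeta<1$. If $a\ge2N-2$, then*

$$
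P_1^*(a)=P_{\rm conv}(a). \tag{5}
$$

*For every $a\ge1$ and every integer $m$ with $\max\{1,a-N+1\}\le m\le a$,*

$$
\left[1+\zeta a\,q^{m-a}+\frac{a\,q^{-m-1}}{N+m-a}\right]^{-1}
\le P_1^*(a)\le
\frac{q^{a-m+1}}{\zeta m}+\frac{(N+2m)q^m}{m(1-q^m)}. \tag{6}
$$

*Proof.* Fix a schedule and put $r=\mathbb E[(G-a)^+]=\sum_{j\ge a}S_j$.

We first prove (5). Set

$$
b=N-1,\qquad \mu=q^{a-b},\qquad \theta=\frac{\mu}{1+\zeta b},\qquad \lambda=\mu-\theta .
$$

Let $\Omega=G+b-C$ be the number of zeros among $x_1,\dots,x_{G+b}$. Since $u(G)$ is geometric, $\mathbb E[G]\le1/\zeta+\mathbb E[\Omega]$. Hence,

$$
\theta\,\mathbb E[G]+\lambda\,\mathbb E[G-C]\le\frac\mu\zeta+\mu(\mathbb E[\Omega]-b). \tag{7}
$$

Let $z=a-u(a)$ and $V=\sum_{j>a:\,x_j=0}S_j$. If $x_j=0$, then $S_j=S_{j-1}\ge q^bS_{j-b-1}$. This gives

$$
\mathbb E[\Omega]=\sum_{j:\,x_j=0}S_{j-b-1}\le z+q^{-b}V. \tag{8}
$$

In the sum defining $r$, the term $j=a$ and the later terms with $x_j=1$ form a geometric series. Therefore,

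$$
r=\frac{q^{a-z}}{\zeta}+V
\overset{(a)}{\ge}\frac\mu\zeta+\mu(z-b)+V
\overset{(b)}{\ge}\frac\mu\zeta+\mu(\mathbb E[\Omega]-b),
$$

where $(a)$ uses Bernoulli's inequality $q^k\ge1-k\zeta$ for the integer $k=b-z$, and $(b)$ uses (8) and $\mu q^{-b}=q^{a-2b}\le1$. Together with (7), this proves (4). Since $\theta=P_{\rm conv}(a)$, we obtain (5).

Next, we prove the lower bound in (6). Put $H=N+m-a\ge1$. The first $H$ terms of $r$ give $r\ge HS_{m+N-1}$, so

$$
C\ge u(m+N-1)-(m-G)^+\ge\log(H/r)-(m-G)^+.
$$

Moreover, $S_{j+1}\ge qS_j$ implies $\mathbb E[(G-m)^+]\le q^{m-a}r$. Using $G+(m-G)^+=m+(G-m)^+$, we have

$$
\mathbb E[G-C]+\frac1\zeta
\le q^{m-a}r+\log\frac{r\,q^{-m-1/\zeta}}{H}
\overset{(c)}{\le} rB,\qquad B=q^{m-a}+\frac{q^{-m-1}}{\zeta H}.
$$

Here $(c)$ uses $\log y\le y/(e\zeta)$ and $q^{-1/\zeta}\le e/q$. These follow from $\ln y\le y/e$ and $\zeta\le\ln(1/q)\le\zeta/q$. Since $\mathbb E[G]\le a+r$,

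$$
\mathbb E[G]+\zeta a\,\mathbb E[G-C]\le r(1+\zeta aB).
$$

Lemma 2 applies with $\theta=(1+\zeta aB)^{-1}$ and $\lambda=\zeta a\theta$.

Finally, the repetition policy has $\mathbb E[G]\ge m$, and (3) gives

$$
(G-a)^+\le\big(J'-(a-m+1)\big)^++(N+2m)F .
$$

As $J'$ is dominated by a geometric variable, the first term has mean at most $q^{a-m+1}/\zeta$. Also, $\mathbb E[F]=q^m/(1-q^m)$. The upper bound follows from (1). ∎

**Corollary 1.** *For fixed $\zeta$ and $\epsilon>0$, uniformly in $N$ and $L\le a\le(2-\epsilon)N$,*

$$
P_1^*(a)=\Theta\!\left(\frac{\sqrt{Nq^a}}{a}\right).
$$

*For fixed $N$ and $1\le a\le2N-3$, the ratio $P_1^*(a)/P_{\rm conv}(a)$ tends to zero as $q\to0$.*

*Proof.* For the first claim, take $m=\lceil(a+L)/2\rceil$. Then $a/2\le m\le a$ and $N+m-a\ge\epsilon N/2$. Both $q^{a-m}$ and $Nq^m$ are within a factor $1/q$ of $\sqrt{Nq^a}\le1$, so the two sides of (6) have the stated order.

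For the second claim, take $m=\lceil a/2\rceil$. The upper bound in (6) is $O(q^m)$, whereas (2) has order $q^{(a-N+1)^+}$, and $m>(a-N+1)^+$. ∎

Note that the threshold in (5) cannot be lowered by even one slot without restricting $q$. At $v=3N/2$, the conventional policy misses the target about half of the time, while the optimum is exponentially small in $N$.

### B. Average AoI

**Theorem 2.** *Fix $\zeta$ and let $N\to\infty$. Then*

$$
\bar A_1^*=L-\tfrac12\log L+O(1),
$$

*and, for every fixed $K\ge2$,*

$$
\bar A_K^*=\tfrac12L+O(\log L).
$$

*Proof.* *1) Lower bound for one key.* Set $m=2L-\log L-\log(3/\zeta)$. For large $N$, we have $1\le m\le N$ and $\zeta q^m(N-m)^2\ge m$.

For a schedule whose first one is at position $s$, put $M=u(s+N-1)$. Then $C\ge M$ and $\mathbb P[G>N]\ge q^M$. Since $q^{-y}\ge\zeta y^+$,

$$
\mathbb E[(G-m)^2]\ge(N-m)^2q^M\ge m(m-M)^+\ge m(m-\mathbb E[C]).
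$$

The identity $G(G-1)=(m-1)G+m(G-m)+(G-m)^2$ now gives (4) with $\theta=(m-1)/2$ and $\lambda=m/2$.

*2) Upper bound for one key.* Use the repetition policy with $m=\lceil2L-\log L\rceil$, so that $q^m\le L/N^2$. From (3), $\mathbb E[G]=m+o(1)$ and $\operatorname{Var}(G)=O(L)$. By (1),

$$
\bar A=\frac{\mathbb E[G]-1}{2}+\frac{\operatorname{Var}(G)}{2\mathbb E[G]}=\frac m2+O(1).
$$

*3) Lower bound for $K$ keys.* Condition on the private randomness and the outcomes through slot $t$. The labels in slots $t+1,\dots,t+N$ are then fixed, and their losses are independent. Put $m=L-2\log L$. At most $N/m$ labels occur at least $m$ times in these slots, and each label is effective at most once.

For each key, list its other labels in these slots in increasing order, omitting versions already passed. The $j$th can be effective only if each of the first $j$ has a received copy. This has probability at most $(1-q^m)^j$. Hence, the expected number of effective packets per slot is at most

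$$
\tau=\frac1m+\frac{Kq^{-m}}N=\frac1m+\frac K{L^2}.
$$

Each effective packet accounts for at most $a$ slots with $A_t<a$. The time average of $\mathbb P[A_t\ge a]$ therefore has lower limit at least $1-a\tau$, and

$$
\bar A\ge\sum_{a\ge1}(1-a\tau)^+\ge\frac1{2\tau}-1=\frac L2-O(\log L).
$$

*4) Upper bound for two keys.* Put $m=\lceil L+\log L\rceil$ and use rounds of $m+1$ slots. The first $m$ slots form a frame of key 1. The last slot belongs to key 2, whose frames have $2m$ packets and occupy $D=2m(m+1)$ slots each. Each key runs the repetition policy on its own slots, so the two keys evolve independently.

As in (3), the gaps of key 2 have mean at least $D$ and are at most $2D+(N+2D)F$, where $\mathbb E[F^2]=O(q^{2m})=O(N^{-2})$. By (1), key 2 alone has average excess AoI $O(D)=O(L^2)$.

Call a round *bad* if key 1 has no effective packet in it or none in the preceding round. This requires an erased frame among the last $N/m+3$ frames of key 1. Its probability is at most $(N/m+3)q^m=O(L^{-2})$. By independence, bad rounds contribute $O(1)$ to $\bar A$.

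In the $i$th slot of any other round, $A_t\le i-1$ unless the first $i$ packets of the round were lost, and $A_t\le2m+1$ in any case. Thus,

$$
\bar A\le\frac m2+\frac{2m+1}{m+1}\sum_{i\ge1}q^i+O(1)=\frac L2+O(\log L).
$$

For $K>2$, the remaining keys are left unused. ∎

### C. AoI Violation Probability with Several Keys

A third key does not change the leading term of the average excess AoI. It does improve the tail, as the next theorem shows.

**Theorem 3.** *Fix $\zeta$ and $K\ge1$. As $N\to\infty$, uniformly in $a\ge1$,*

$$
-\log P_K^*(a)=a-\min\left\{\frac a{K+1},\frac NK\right\}+O(\log N). \tag{9}
$$

*For $a\ge N+N/K$, this is attained by a policy that sends only committed versions.*

*Proof.* *1) Lower bound on the probability.* Denote the minimum in (9) by $w^*$. Let $W_t$ count the nonmatching packets in slots $t+1,\dots,t+a$ of the continuation from $t$. Then

$$
\mathbb P[A_{t+a}\ge a\mid\mathcal F_t]=q^{a-W_t}. \tag{10}
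$$

Take an interval $I=\{t_0,\dots,t_0+2N^2-1\}$, and put $h=\lceil\log(4N^2)\rceil$ and $w=w^*-h-1$. By a union bound over its first matching slot in $I$, the probability that some label has $h$ lost matching packets in $I$ is at most $2N^2q^h\le1/2$. Otherwise, each label has at most $h$ matching packets in $I$. We claim that in this case $W_t>w$ for some $t\in I$.

Suppose not. Then $w\ge0$. Put $a'=\min\{a,2N\}$. For $t_0\le t\le t_0+N^2-N$, let $t'\le\infty$ be the next effective slot, and define

$$
U_t=\big(t,\ \min\{t+a',\,t'+N-1\}\big]\subset I .
$$

By Lemma 1, all but at most $w$ packets in $U_t$ carry one of the $K$ labels that are current just after slot $t$.

Each of these labels occurs at most $h+w$ times in $U_t$. Indeed, at most $h$ of its copies are matching. The others follow its effective slot $e\ge t'$ and lie in $(e,e+\min\{a,N-1\}]$. By Lemma 1, they are counted by $W_e\le w$. Therefore,

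$$
|U_t|\le w+K(h+w)<(K+1)w^*\le a' .
$$

It follows that $U_t=(t,t'+N-1]$ and $t'-t\le N$.

We can thus apply this argument successively from $e_0=t_0$ to obtain the next effective slots $e_1,\dots,e_N$. Let $C_k$ count the packets in $U_{e_{k-1}}$ with the same label as packet $e_k$. Then

$$
e_k-e_{k-1}+N-1\le w+(K-1)(h+w)+C_k .
$$

These $N$ labels are distinct, so $\sum_kC_k\le e_N-e_0+N-1$. Summing over $k$ gives

$$
(N-1)^2\le N\big(Kw+(K-1)h\big)\le N(N-h-K)\le N(N-2),
$$

which is false. This proves the claim.

By the claim, the expectations of (10) over $t\in I$ sum to at least $q^{a-w}/2$. Partitioning time into such intervals, we obtain

$$
P_K^*(a)\ge\frac{q^{a-w}}{4N^2}\ge\frac{q^{a-w^*+2}}{16N^4}.
$$

*2) Upper bound with prediction.* Assign frames of $m=\lceil a/(K+1)\rceil$ slots to the keys cyclically, and let each key run the repetition policy. In a window of $a$ slots, take the first $K$ frames that start in it, or all of them if there are fewer. They have distinct keys and cover at least $\min\{Km,a-m+1\}\ge Ka/(K+1)$ slots of the window.

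A frame fails to be live only if one of at most $N$ preceding frames of its key was erased. Hence, its first $j\le m$ packets are all ineffective with probability at most $q^j+Nq^m\le(N+1)q^j$. Since the keys are independent,

$$
P(a)\le(N+1)^Kq^{Ka/(K+1)}.
$$

*3) Upper bound without prediction.* For $K=1$, use (2). For $K\ge2$, rotate frames of $m=\lceil(N+\log(2N))/K\rceil$ slots among the keys, and give each packet the last committed version of its key. Put $s=Km-N\ge\log(2N)$. For large $N$ we have $m\le N$, so each frame has at most one effective packet.

We show that the first $j\le m$ packets of a frame are all ineffective with probability at most $2q^j$. This is clear for the first frame of a key, and we proceed by induction.

If the preceding frame of the key was effective at position $J$, the current frame begins with $y=(J-s-1)^+$ nonmatching packets. If it had no effective packet, then $y=0$. The subsequent packets match until one is received. By induction, $\mathbb P[y\ge i]\le2q^{i+s}$ for $i\ge1$. Thus the required probability is

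$$
\mathbb E\big[q^{(j-y)^+}\big]\le q^j+\sum_{i=1}^j2q^{i+s}q^{j-i}\le q^j(1+2mq^s)\le2q^j .
$$

After a frame with no effective packet, all packets of its key match until one is received. The frames that start in a window of $a$ slots cover at least $a-m+1$ of its slots. Multiplying over the independent keys gives

$$
P(a)\le2^Kq^{a-m+1}=q^{a-N/K-O(\log N)}.\qquad ∎
$$

### D. Gamma Consensus Latency

We finally show that the gain from prediction persists under the latency distribution of [3]. That work specifies only the latencies of effective packets, so we must choose a joint law for packets that are pending together.

Let blocks be committed at the epochs of a renewal process with Gamma$(\alpha,\beta)$ spacings, independent of the losses. Each packet is processed and reported at the first epoch after it is sent. Let $X$ be a spacing, and let $X_{\rm e}$ be independent of $X$ with density $\mathbb P[X>x]/\mathbb E[X]$.

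**Proposition 1.** *In this model, fix $K=1$, $\zeta$, and $v>0$, and let the slot length $\delta$ tend to zero. The AoI violation probability of the conventional policy tends to $\mathbb P[X+X_{\rm e}\ge v]$. Its infimum over all policies tends to $\mathbb P[X_{\rm e}\ge v]$.*

*Proof.* Let $u_0<u_1$ be the last two epochs before time $t$. By the key renewal theorem, $(t-u_1,u_1-u_0)$ converges in law to $(X_{\rm e},X)$ as $t\to\infty$. Every policy has AoI at least $t-u_1$.

Under the conventional policy, only the first received packet after $u_0$ is effective in the block committed at $u_1$. Its generation time tends to $u_0$ in probability, which proves the first limit.

For the second, use the repetition policy with $m=\lceil\delta^{-1/2}\rceil$ and condition on the epochs. If $u_1-u_0>2m\delta$, the last frame completed before $u_1$ starts after $u_0$. It contains an effective packet unless a frame ending in $[u_0,u_1)$ was erased, since earlier erasures were reported by $u_0$. The exception has probability at most $\big(1+(u_1-u_0)/(m\delta)\big)q^m\to0$. Otherwise, the AoI is at most $t-u_1+2m\delta$, and $m\delta\to0$. ∎

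Note that the first limit is the violation probability of [3] at infinite packet rate and zero transmission latency.

## V. Numerical Results

In this section, we evaluate the formulas at parameter values taken from [3]. We use 15 packets per second and $\zeta=0.8$. The fitted parameters $(\alpha,\beta)=(7.71,4.12)$ give a mean latency of 1.87 s, which we replace by the constant $N=28$. Table I contains formula evaluations for this model, not platform measurements.

**Table I. AoI violation probability with one key**

| Target $v$ | $a$ | Conventional | Lower bound on $P_1^*$ | Upper bound on $P_1^*$ |
|---|---|---|---|---|
| 2.4 s | 8 | $0.72$ | $1.9\times10^{-4}$ ($m=4$) | $2.1\times10^{-3}$ ($m=6$) |
| 3.0 s | 17 | $0.40$ | $7.3\times10^{-8}$ ($m=9$) | $8.2\times10^{-7}$ ($m=10$) |
| 4.0 s | 32 | $1.4\times10^{-5}$ | $1.6\times10^{-13}$ ($m=16$) | $3.3\times10^{-12}$ ($m=18$) |

At $v=3$ s, prediction reduces the violation probability by more than five orders of magnitude. The optimum nevertheless remains far above the value $q^{17}\approx1.3\times10^{-12}$ for a ledger without the check. From 82 slots (about 5.47 s) onward, Theorem 1 shows that no one-key policy improves on the conventional one. With the same Gamma parameters, the two limiting AoI distributions in Proposition 1 have means 2.93 s and 1.06 s.

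## VI. Conclusion

In this paper, we have bounded the freshness that any choice of version numbers can achieve in HeMN with constant latency and independent losses. With one key, the conventional policy is exactly optimal for targets of at least $3N-2$ slots. In the range of Corollary 1, prediction helps, but the check still halves the rate at which the violation probability decays with the target. For a fixed loss probability, the unavoidable increase in average AoI is logarithmic in the latency, and a second key halves it.

Two questions remain open. Just below $a=2N-2$, our bounds determine the one-key optimum only up to a polynomial factor in $N$. For random latency, we have found the optimum only in the high-rate limit of one model.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] S. Lee et al., "Is blockchain suitable for data freshness? Age-of-information perspective," arXiv:2006.02735, 2020.

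[3] M. Kim, S. Lee, C. Park, and J. Lee, "Age of information analysis in Hyperledger Fabric blockchain-enabled monitoring networks," arXiv:2010.14783, 2020.

[4] M. Kim, S. Lee, C. Park, J. Lee, and W. Saad, "Ensuring data freshness for blockchain-enabled monitoring networks," arXiv:2011.07012, 2020.

[5] A. Sharma, F. M. Schuhknecht, D. Agrawal, and J. Dittrich, "Blurring the lines between blockchains and database systems: The case of Hyperledger Fabric," in *Proc. ACM SIGMOD*, 2019.

[6] P. Nasirifard, R. Mayer, and H.-A. Jacobsen, "FabricCRDT: A conflict-free replicated datatypes approach to permissioned blockchains," in *Proc. Middleware*, 2019.

[7] A. Alzubaidi, K. Mitra, P. Patel, and E. Solaiman, "A blockchain-based approach for assessing compliance with SLA-guaranteed IoT services," arXiv:2006.15314, 2020, Sec. V-C.

[8] A. R. K. Sastry, "Improving automatic repeat-request (ARQ) performance on satellite channels under high error rate conditions," *IEEE Trans. Commun.*, 1975.

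[9] H. Bruneel and M. Moeneclaey, "On the throughput performance of some continuous ARQ strategies with repeated transmissions," *IEEE Trans. Commun.*, 1986.

[10] H. Yao, Y. Kochman, and G. W. Wornell, "A multi-burst transmission strategy for streaming over blockage channels with long feedback delay," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 10, 2011.

[11] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," in *Proc. IEEE INFOCOM*, 2019.
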